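# Stronger Herding Can Make Product Quality Easier to Learn: Lower Bounds, Optimal Estimators, and a Phase Transition in Persuasion Cascades

Claude

*Autonomous unpublished manuscript*

In the herding version of the persuasion cascade model of Xie, Zhong, Li, and Lui, a consumer reads at most $N$ recent ratings. With probability $\gamma$ she repeats one of them, and otherwise she draws a rating from the intrinsic opinion $\boldsymbol\alpha$. Their work bounds the error of the average rating from above. This article asks: *(1) How accurate can any estimator be? (2) Does stronger persuasion always make estimation harder?* We assume that each rating level has probability bounded below, that the harmonic mean of the number of reviews read is of order $N$, and that the number $T$ of ratings exceeds a burn-in of order $(N^2+N/(1-\gamma))\ln N$. Let $\bar N$ be the mean number of reviews read, and let $a=(\bar N+1)(1-\gamma)\max_m\alpha_m$. For $a$ bounded away from 1, the optimal squared error for $\boldsymbol\alpha$ has order

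$$\frac{1}{(1-\gamma)T}\min\Big\{N^{a},\frac1{1-\gamma}\Big\}.$$

An estimator that knows only $N$ and the rating scale attains it. Near $a=1$ we determine the logarithmic correction when the reading distribution is known. The average rating obeys the same formula with $N$ in place of $N^a$, so it can be suboptimal by a factor of order $N$. The optimal error is not monotone in $\gamma$: for large $N$, strengthening the persuasion can reduce the squared error for product quality by a factor of order $N/\ln N$.

**Additional Key Words and Phrases:** Online rating systems, herding, lower bounds, phase transition

## 1 INTRODUCTION

A rating system is useful when its ratings reveal what consumers really think of a product. Consumers read earlier reviews before writing their own, so a rating may only echo a previous one. Xie et al. [15] modeled this *persuasion cascade* as a high-order Markov chain. Their Theorem 4 gives a number of ratings that suffices for the empirical opinion to be close to its limit. Their simulations show that the average rating converges more slowly as persuasion grows.

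These findings concern one estimator. They leave open whether the slowdown comes from the data or from averaging. Consider two examples in which half of the population likes a product, half dislikes it, and every consumer reads the latest $N$ ratings. Both $N$ and the number $T$ of ratings are large.

*Example 1 (Strong Persuasion).* A consumer reports her own opinion with probability $4/(N+1)$. The latest $N$ ratings are rarely unanimous, so a new rating can nearly always be explained as a copy. We show that no estimator has squared error of smaller order than $N^2/T$. The average rating attains this order.

*Example 2 (Even Stronger Persuasion).* A consumer reports her own opinion with probability $1/((N+1)\ln N)$. The squared error of the average rises to order $N^2\ln N/T$. But the latest $N$ ratings are now unanimous a constant fraction of the time, and a consumer who contradicts all of them cannot have copied. Counting these consumers gives squared error of order $N\ln N/T$.

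Example 2 contains fewer independent opinions than Example 1, yet its estimation problem is much easier. This article determines the whole transition between them. We work with the herding rule that [15] uses for inference and experiments, under the assumptions and burn-in stated in Section 2. Our contributions are:

- We find the order of the error of the average rating for every $\gamma<1$.
- We prove a lower bound for all estimators at every instance. It has a phase transition at $a=1$, and below the transition it contains the continuously varying power $N^a$.
- We match this bound for the opinion $\boldsymbol\alpha$ up to a constant. Away from $a=1$, the estimator needs neither the persuasion strength nor the reading distribution. Near $a=1$, it uses the reading distribution.
- We deduce that averaging can lose a factor of order $N$, and that stronger persuasion can make the product quality easier to estimate.

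Section 2 gives the model. Section 3 analyzes the average and states the lower bound. Section 4 constructs the estimators, and Section 5 draws implications. Section 6 reviews related work, Section 7 contains the proofs, and Section 8 concludes.

## 2 MODEL ON PRODUCT RATINGS

### 2.1 Ratings Under Herding

Ratings $R_1,R_2,\dots$ take values in $\{1,\dots,M\}$, where $M\ge2$. The intrinsic opinion is a probability vector $\boldsymbol\alpha$, and the product quality is $A(\boldsymbol\alpha)=\sum_m m\alpha_m$. The persuasion strength is $\gamma\in[0,1)$, and we write $\delta=1-\gamma$. The reading distribution is a probability vector $\boldsymbol\beta=(\beta_1,\dots,\beta_N)$, where $N\ge2$, with mean $\bar N$.

The first rating is *fresh*, meaning that it is drawn independently from $\boldsymbol\alpha$. Each later rating $R_t$ is fresh with probability $\delta$. Otherwise the consumer draws $n\sim\boldsymbol\beta$ and copies a uniformly chosen one of the latest $\min\{n,t-1\}$ ratings.

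This is the model of [15] with its Equation (2). That model also allows a mass $\beta_0$ of consumers who read nothing. Replacing $\gamma$ by $\gamma(1-\beta_0)$ and $\beta_n$ by $\beta_n/(1-\beta_0)$ removes them without changing the law of the ratings.

Let $\mathcal F_t=\sigma(R_1,\dots,R_t)$ and $X_{t,m}=\mathbf 1\{R_t=m\}$. For $t\ge2$,

$$p_{t,m}\triangleq\mathbb P[R_t=m\mid\mathcal F_{t-1}]=u_m+\gamma q_{t,m},\qquad u_m\triangleq\delta\alpha_m, \tag{1}$$

where $(q_{t,m})_m$ is the conditional law of a copied rating. For $t>N$,

$$q_{t,m}=\sum_{k=1}^Nw_kX_{t-k,m},\qquad w_k\triangleq\sum_{n\ge k}\frac{\beta_n}{n}.$$

The weights $w_k$ are nonincreasing, sum to one, and vanish for $k>N$. Their mean is $\mu\triangleq\sum_kkw_k=(\bar N+1)/2$.

**Assumption 1.** *There is $\kappa>0$ such that $\alpha_m\ge\kappa$ for all $m$.*

**Assumption 2.** *There is $K\ge1$ such that $\sum_n\beta_n/n\le K/N$.*

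Assumption 2 says that the harmonic mean of the number of reviews read is at least $N/K$. It holds with $K=1$ when everyone reads $N$ reviews. It also holds, uniformly in $N$, for the three discretized beta distributions used in [15]. It implies $w_k\le K/N$ and $N/K\le2\mu\le2N$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $K$ and may change between occurrences. Note that $M\le1/\kappa$. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.2 Measures of Difficulty

Table 1 defines the quantities in our bounds.

**Table 1. Main Notations**

| Symbol | Definition | Role |
|---|---|---|
| $a_m$ | $(\bar N+1)\delta\alpha_m=2\mu u_m$ | position relative to the transition |
| $V_m$ | $\delta^{-1}\min\{N^{a_m},\delta^{-1}\}$ | variance factor of level $m$ |
| $\Lambda_m$ | $1+\min\{\ln N,\ 1/\lvert 1-a_m\rvert\}$ | correction near the transition |
| $a,V,\Lambda$ | the above at a level maximizing $\alpha_m$ | values for the instance |
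| $V_{\rm avg}$ | $\delta^{-1}\min\{N,\delta^{-1}\}$ | variance factor of the average |
| $T_0$ | $(N^2+N/\delta)\ln N$ | burn-in |
| $\eta,\ell$ | $\eta\in(0,1/8]$, $\ell=\ln(1/\eta)$ | failure probability and its logarithm |

If $a_m>1$, then $1/\delta<2N$. Hence $V_m\le2N/\delta$ in all cases.

An estimator is any function of $R_1,\dots,R_T$. We measure the opinion error in the norm $\|\cdot\|_\infty$. Since $A$ is linear, an upper bound on this error also bounds the quality error, up to a constant.

## 3 ANALYZING THE LIMITS OF ESTIMATION

### 3.1 The Error of the Average Rating

Let $\widehat{\boldsymbol\alpha}_T$ be the empirical distribution of the first $T$ ratings, so that $A(\widehat{\boldsymbol\alpha}_T)$ is the average rating.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $T\ge CT_0$. Then $\widehat{\boldsymbol\alpha}_T$ is unbiased, and*

$$\mathbb E\big[(A(\widehat{\boldsymbol\alpha}_T)-A(\boldsymbol\alpha))^2\big]\asymp V_{\rm avg}/T .$$

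*Moreover, $\|\widehat{\boldsymbol\alpha}_T-\boldsymbol\alpha\|_\infty\le C\sqrt{V_{\rm avg}\ell/T}$ with probability at least $1-\eta$.*

**Remark:** Under herding, the persuasion error of [15] is zero. Theorem 1 gives the order of the remaining approximation error, which is the baseline for our comparisons.

### 3.2 How Often a Rating Level Disappears

By (1), a rating is informative about $u_m$ when $p_{t,m}$ is small. For $t>N$, call level $m$ *absent* at time $t$ if none of $R_{t-N},\dots,R_{t-1}$ equals $m$. Let $I_{t,m}$ be the indicator of this event.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. For all integers $s\ge N$ and $n\ge N^2\ln N$,*

$$\sum_{t=s+1}^{s+n}\mathbb E[1/p_{t,m}\mid\mathcal F_s]\le\frac{Cn\Lambda_m}{\delta^2V_m}. \tag{2}$$

*If $a_m\le1$, then also*

$$\sum_{t=s+1}^{s+n}\mathbb E[I_{t,m}\mid\mathcal F_s]\le CnN^{-a_m}. \tag{3}$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $a_m\le2$. There is a constant $C_0\ge1$ such that, with $B=\lceil C_0T_0\rceil$, for all $s\ge N$, $t>s+B$, and $\lambda\in[1,N]$,*

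$$\mathbb E[I_{t,m}\mid\mathcal F_s]\ge cN^{-a_m},\qquad \mathbb E[e^{-\lambda q_{t,m}}\mid\mathcal F_s]\ge c\lambda^{-a_m}.$$

**Remark:** For $a_m\le1$, level $m$ is therefore absent for a fraction of the time of order $N^{-a_m}$. The exponent depends on $\boldsymbol\beta$ only through its mean. Because $a_m$ sits in an exponent, both proofs must obtain it without losing a constant factor.

### 3.3 A Lower Bound for Every Estimator

Write $\epsilon_m\triangleq\sqrt{V_m\ell/(\Lambda_mT)}$.

**Theorem 2.** *Suppose $(\boldsymbol\alpha,\boldsymbol\beta,\gamma)$ satisfies Assumptions 1 and 2, and $T\ge T_0\ell$. Fix a level $m$.*

*(i) There is a second instance $(\boldsymbol\alpha',\boldsymbol\beta,\gamma')$, with $\min_l\alpha'_l\ge\kappa/2$ and variance factor $V'\le4V$, for which the following holds. Every estimator of the opinion has error at least $c\epsilon_m$, with probability at least $\eta$, under one of the two instances. The same holds for estimators of the quality, with error at least $c|m-A(\boldsymbol\alpha)|\epsilon_m$.*

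*(ii) For every level $l\ne m$, there is a second instance with the same $\boldsymbol\beta$ and $\gamma$, and with all intrinsic probabilities at least $\kappa/2$, for which both conclusions hold with error at least $c\min\{\epsilon_m,\epsilon_l\}$.*

**Remark:** Take $m$ to be a most popular level. For small $\epsilon$, part (i) says that order $V\ell/(\Lambda\epsilon^2)$ ratings are necessary to estimate the opinion within $\epsilon$, even when $\boldsymbol\beta$ is known. The same number is necessary for the quality when this level is bounded away from $A(\boldsymbol\alpha)$, for example when it is the top or bottom rating. Part (ii) applies even when $\gamma$ is also known.

## 4 INFERRING THE INTRINSIC OPINION

### 4.1 An Estimator Without Model Parameters

When level $m$ is absent, the next rating equals $m$ with probability exactly $u_m$. This suggests the following procedure.

**ALGORITHM 1: Count Reappearances**

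1. For each $m$, compute $S_m=\sum_{t=N+1}^TI_{t,m}$ and $Y_m=\sum_{t=N+1}^TI_{t,m}X_{t,m}$. Let $S=\min_mS_m$.
2. If $S<T/N$, output $\widehat{\boldsymbol\alpha}_T$.
3. Set $\widetilde u_m=Y_m/S_m$ and $\widetilde\delta=\sum_m\widetilde u_m$.
4. If $\widetilde\delta>0$ and $S\ge T\widetilde\delta$, output $\widetilde{\mathbf u}/\widetilde\delta$. Otherwise output $\widehat{\boldsymbol\alpha}_T$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $T\ge CT_0\ell$. With probability at least $1-\eta$, Algorithm 1 has opinion error at most $C\sqrt{V\ell/T}$.*

**Remark:** Algorithm 1 makes one pass over the data and uses only $N$ and $M$. It matches Theorem 2(i) whenever $a$ is bounded away from 1. At every instance, its squared error bound is within a factor $C\Lambda\le C(1+\ln N)$ of the lower bound.

### 4.2 An Estimator for the Critical Range

Near $a=1$, times at which a level is merely rare also contribute. When $\boldsymbol\beta$ is known, $q_{t,m}$ can be computed and these times can be used.

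**ALGORITHM 2: Weight Rare Levels**

1. With all sums over $N<t\le T$, set $\omega_{t,m}=(1/N+q_{t,m})^{-1}$, $\Omega_m=\sum_t\omega_{t,m}$, and
$$v_m=\frac1{\Omega_m}\sum_t\omega_{t,m}(X_{t,m}-q_{t,m}),\qquad b_m=\frac1{\Omega_m}\sum_t\omega_{t,m}q_{t,m}.$$
2. If $\sum_mb_m>1/2$ or $\sum_mv_m\le0$, run Algorithm 1.
3. Otherwise set $\check\delta=\sum_mv_m/(1-\sum_mb_m)$ and $\check u_m=v_m+\check\delta b_m$. Output $\check{\mathbf u}/\check\delta$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $1/2\le a\le2$, and $T\ge CT_0\ell$. With probability at least $1-\eta$, Algorithm 2 has opinion error at most $C\sqrt{V\ell/(\Lambda T)}$.*

**Remark:** Outside $[1/2,2]$ we have $\Lambda\le3$. So at every instance, one of the two algorithms attains the opinion bound of Theorem 2(i) up to a constant.

## 5 IMPLICATIONS

Table 2 lists the order of $T$ times the squared opinion error, at fixed confidence and after the burn-in. Persuasion increases down the table.

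**Table 2. The Phase Transition**

| Regime | Optimal estimator | Averaging |
|---|---|---|
| $a>1$, bounded away from 1 | $\delta^{-2}$ | $\delta^{-2}$ |
| $a=1$, with $\boldsymbol\beta$ known | $N^2/\ln N$ | $N^2$ |
| fixed $a\in(0,1)$ | $N^{1+a}$ | $N^2$ |
| $a\le1/\ln N$ | $\delta^{-1}$ | $N\delta^{-1}$ |

In the last row, Algorithm 1 achieves the same order as an observer who is told which ratings are fresh.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $N\ge C$, and $T\ge CN^2(\ln N)^2\ell$. Define $\gamma_1<\gamma_2$ by*

$$1-\gamma_1=\frac{2}{\kappa(\bar N+1)},\qquad1-\gamma_2=\frac1{(\bar N+1)\ln N}.$$

*(i) At $\gamma_1$, there is a second opinion $\boldsymbol\alpha'$ such that every estimator, even one knowing $\boldsymbol\beta$ and $\gamma_1$, has squared quality error at least $cN^2\ell/T$ with probability at least $\eta$ under $\boldsymbol\alpha$ or $\boldsymbol\alpha'$.*

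*(ii) At $\gamma_2$, Algorithm 1 has squared quality error at most $CN(\ln N)\ell/T$ with probability at least $1-\eta$. The average rating has mean squared error of order $N^2\ln N/T$.*

**Remark:** Typical values fitted in [15] to Amazon and TripAdvisor are $\gamma\le0.4$ and $\bar N\approx11$. These give $a>1$, where $V$ and $V_{\rm avg}$ have the same order. The main synthetic setting of [15], with $\gamma=0.9$ and $N=50$, has $a\approx0.7$ and lies below the transition. Our constants are not optimized, so the separations above are statements about large $N$.

**Lessons learned:** Under our assumptions, averaging estimates the opinion at the optimal order above the transition. Below it, the order in which ratings arrive carries most of the information.

## 6 RELATED WORK

Xie and Lui [14] studied how many independent ratings an aggregation rule needs. Xie et al. [15] introduced the model used here and gave upper bounds for the empirical opinion. A later article [16] treats weighted averages when consumers follow the whole history. Knyazev and Oosterhuis [8] showed that a bandwagon effect can harm estimation without biasing it. Our lower bound covers all estimators and gives the dependence on the reading window.

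After its first $N$ steps, the herding cascade is a discrete autoregressive process in the sense of Jacobs and Lewis [6], for which the copying representation and the marginal law are classical. When everyone reads $N$ reviews, it is the finite-memory Pólya process of Alajaji and Fuja [1]. In that case the stationary probability of absence is

$$\prod_{j=0}^{N-1}\frac{\nu(1-\alpha_m)+j}{\nu+j},\qquad\nu=N\delta/\gamma,$$

which agrees with Lemmas 1 and 2. Our proofs handle general $\boldsymbol\beta$ and arbitrary histories without such a formula.

The threshold $a=1$ is an analogue of Feller's boundary condition [3]. The idea that visits to a boundary reveal an immigration or mutation rate is known. See Wei and Winnicki [13] and Overbeck [9] for branching processes, and Jenkins [7] for the Wright–Fisher diffusion. In the diffusion, the rate is revealed exactly when the boundary is hit, so the limit does not supply the factor $N^a$.

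The closest recent work is by Herrera-Marín [5] on nearly unstable Hawkes processes. It bounds the information in the baseline rate through an inverse moment of the intensity, as we do. For light-tailed kernels, its Remark 4.8 notes divergence on one side of a Feller threshold, without a rate, and leaves the other side unproved. For the rating model, we obtain both sides, the rate, and matching finite-sample bounds.

Antić and Pei [2] and Sickert Karam et al. [10] show in other models that imitation or dependence can increase information. They study equilibrium herds and self-inhibiting trials, respectively.

Two classical ideas guide our proofs. Lemma 3 adapts the exponential formula for self-exciting processes [4]. Lemma 4 is an analogue of Watterson's logarithmic formula for the length of a genealogy [12].

## 7 PROOFS OF LEMMAS AND THEOREMS

In the proofs of Lemmas 1–4 and Theorem 1, we fix a level $m$ and drop its subscript. There, $a,V,\Lambda,u,\alpha$ refer to this level.

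### 7.1 Upper Bounds on Absence

**Lemma 3.** *Suppose $\gamma\ge1/2$. Let $t>s\ge N$, $J=t-1-s$, and $\tau=\min\{J/\mu,1/\delta\}$. For $0<\lambda\le N$, put $Q=1+\tau\lambda/(4KN)$. With $c_0=e^{-2K-2}/2$,*

$$\Phi(\lambda)\triangleq\mathbb E[e^{-\lambda q_t}\mid\mathcal F_s]\le\min\{e^{4a}Q^{-a},\ Q^{-c_0a}\}.$$

**Proof.** Define

$$\psi(g)=-\ln(1-g),\quad y(z)=z/2+\sqrt z,\quad x_0=2N/\lambda,\quad f(x)=\frac{\gamma^x}{y(x_0+x)}.$$

On $[0,\infty)$, the function $f$ is convex and decreasing, with $f<1$ and $f\le\lambda/N$. We first show that

$$\psi(f(x))\le\gamma f(x-1)\qquad(x\ge1). \tag{4}$$

Put $z=x_0+x\ge3$. Concavity gives $y(z-1)\le y(z)-y'(z)$. Since $y(z)/\sqrt z\ge1\ge y'(z)^2$,

$$y(z-1)^2\le y(z)^2-y(z)-y(z)/\sqrt z+y'(z)^2\le y(z)^2-y(z).$$

The inequality $\psi(g)\le g/\sqrt{1-g}$ now yields $\psi(1/y(z))\le1/y(z-1)$. Convexity of $\psi$ gives $\psi(\gamma^xg)\le\gamma^x\psi(g)$, and (4) follows.

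Set $g_j=f((j+N)/\mu)$ for $j\ge-N$. For $j\ge1$, (4) and Jensen's inequality give

$$\psi(g_j)\le\gamma\sum_kw_kg_{j-k}\le\gamma\sum_{k<j}w_kg_{j-k}+\lambda w_j. \tag{5}$$

The last step uses $g\le\lambda/N$ and $\sum_{k\ge j}w_k\le Nw_j$.

For $g\in[0,1)$ we have $\mathbb E[(1-g)^{X_i}\mid\mathcal F_{i-1}]=1-gp_i\le e^{-gp_i}$. Therefore

$$Z=\prod_{j=1}^J(1-g_j)^{X_{t-j}}e^{g_jp_{t-j}}$$

satisfies $\mathbb E[Z\mid\mathcal F_s]\le1$. Expand each $p_{t-j}$ by (1), and discard the nonnegative terms involving ratings at times at most $s$. By (5),

$$\ln Z\ge u\sum_{j=1}^Jg_j+\sum_{j=1}^JX_{t-j}\Big(\gamma\sum_{k<j}w_kg_{j-k}-\psi(g_j)\Big)\ge u\sum_{j=1}^Jg_j-\lambda q_t.$$

Let $z_0=(N+1)/\mu\in[2,2K]$ and $x_1=x_0+z_0\in[4,4KN/\lambda]$. Comparing the sum with an integral, and using $u\mu=a/2$, gives

$$\Phi(\lambda)\le\exp\Big(-\frac a2\int_0^\tau\frac{\gamma^{z_0+z}}{y(x_1+z)}\,dz\Big).$$

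We bound the integrand in two ways. First, $\gamma^x\ge e^{-2\delta x}\ge1-2\delta x$ and $2/x-4x^{-3/2}\le1/y(x)\le2/x$. So the integrand is at least

$$\frac2{x_1+z}-\frac4{(x_1+z)^{3/2}}-4\delta,$$

and the integral is at least $2\ln(1+\tau/x_1)-8$.

Second, $\gamma^{z_0+z}\ge e^{-2K-2}$ for $z\le\tau$, and $y(x)\le x$ for $x\ge4$. So the integral is at least $2c_0\ln(1+\tau/x_1)$. Since $1+\tau/x_1\ge Q$, both bounds follow. □

**Proof of Lemma 1:** Suppose first that $\gamma<1/2$. Then $p_t\ge\kappa/2$ and $\delta^2V\le1$, which gives (2). If also $a\le1$, then $N\le C$, which gives (3).

Now let $\gamma\ge1/2$. In the notation of Lemma 3,

$$\mathbb E[1/p_t\mid\mathcal F_s]\le2\int_0^\infty e^{-\lambda u}\Phi(\lambda)\,d\lambda\le2\int_0^N\Phi(\lambda)\,d\lambda+\frac{2\Phi(N)}u. \tag{6}$$

Put $\sigma=\min\{1+J/N,N\}$ and $d=\min\{a,1\}$.

*Case $a\le2/c_0$.* Here $N\le C/\delta$, so $\tau\ge c(\sigma-1)$. The first bound of Lemma 3 gives $\Phi(\lambda)\le C(1+\sigma\lambda/N)^{-a}$ for $\lambda\le N$. Direct integration shows that $\int_0^\sigma(1+z)^{-a}dz\le C\Lambda\sigma^{1-d}$. Hence (6) is at most $C\Lambda\sigma^{-d}/\delta$.

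*Case $a>2/c_0$.* For $\tau>0$, the second bound of Lemma 3 gives

$$\int_0^N\Phi\le\frac{4KN}{\tau(c_0a-1)}\le\frac C{\delta\tau},\qquad\frac{\Phi(N)}u\le\frac C{\delta\tau}.$$

We also always have $1/p_t\le C/\delta$. Either $\tau=1/\delta$, or $\max\{1,\tau\}\ge\sigma/2$. Hence $\mathbb E[1/p_t\mid\mathcal F_s]\le C(1+\sigma^{-1}/\delta)$.

In both cases, $\mathbb E[1/p_t\mid\mathcal F_s]\le C\Lambda(1+\sigma^{-d}/\delta)$. Since $n\ge N^2\ln N$,

$$\sum_{J=0}^{n-1}\sigma^{-d}\le nN^{-d}+N\sum_{i=1}^Ni^{-d}\le nN^{-d}+N^{2-d}(1+\ln N)\le CnN^{-d}. \tag{7}$$

Because $a>1$ forces $N\delta>1/2$, we have $1+N^{-d}/\delta\le3\max\{1,N^{-a}/\delta\}=3/(\delta^2V)$. This proves (2).

For (3), use $I_t\le e^{-Nq_t}$, the bound $\Phi(N)\le C\sigma^{-a}$ from the first case, and (7). □

### 7.2 Lower Bounds on Absence

The next lemma counts the ratings from which a given set of recent ratings descends. Positions are numbered backward in time.

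Fix $\rho\in[0,1)$. Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbb P[\xi_i=k]=\rho w_k$ and $\mathbb P[\xi_i=\infty]=1-\rho$. The *path* from $i$ follows the map $j\mapsto j+\xi_j$ and stops at its first infinite jump.

**Lemma 4.** *Let $\lambda\in[1,N]$. Let $\mathcal D\subseteq\{1,\dots,N\}$ be a random set, independent of the jumps, with $\mathbb P[k\in\mathcal D]\le K\lambda/N$ for each $k$. The union $\mathcal G$ of the paths from $\mathcal D$ satisfies*

$$\mathbb E|\mathcal G|\le2\mu\ln\lambda+CN+C/(1-\rho).$$

**Proof.** Each path has expected size $1/(1-\rho)$, which settles the case $N<4Ke^{2K}$. Assume $N\ge4Ke^{2K}$, and write $h_j=\mathbb P[j\in\mathcal G]$.

*Step 1: A bound on visits.* Consider any independent jumps whose finite values lie in $\{1,\dots,N\}$ and each have probability at most $\bar w=w_1/(1-w_1)\le2K/N$. If $0<i-l\le N$, summing over the compositions of $i-l$ shows that the path from $l$ visits $i$ with probability at most

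$$\bar w(1+\bar w)^{i-l-1}\le r\triangleq2Ke^{2K}/N\le1/2.$$

For $i-l>N$, the same bound follows by conditioning on the first visit to $[i-N,i)$. In particular,

$$\sup_jh_j\le(K\lambda/N)(1+Nr)\le C\lambda/N. \tag{8}$$

*Step 2: A recursive inequality.* Fix $j>N$. Let $\pi_i=\rho w_{j-i}$ for $j-N\le i<j$, and let $\pi_i=0$ otherwise.

Draw independent indicators $\chi_i$ with means $\pi_i$. Independently, draw $\xi_i'$ from the law of $\xi_i$ conditioned on $i+\xi_i\ne j$. Realize $\xi_i$ as $j-i$ if $\chi_i=1$, and as $\xi_i'$ otherwise. Build $\mathcal G'$ from $\mathcal D$ and the jumps $\xi'$. Put $h_i'=\mathbb P[i\in\mathcal G']$ and $H'=\sum_i\pi_ih_i'$.

If $\chi$ vanishes on $\mathcal G'$, then $\mathcal G=\mathcal G'$, and this set omits $j$. Jensen's inequality gives

$$1-h_j\ge\mathbb E\prod_{i\in\mathcal G'}(1-\pi_i)\ge\exp\big(-H'/(1-w_1)\big).$$

If $i\in\mathcal G'\setminus\mathcal G$, there is some $l<i$ such that $l\in\mathcal G'$, $\chi_l=1$, and the $\xi'$-path from $l$ visits $i$. For fixed $l$, these three events are independent. Step 1 thus gives $h_i'\le h_i+rH'$.

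Multiplying by $\pi_i$ and summing gives $(1-r)H'\le\sum_kw_kh_{j-k}$. Consequently, for some $\varepsilon\le C/N$ that does not depend on $j$,

$$-\ln(1-h_j)\le(1+\varepsilon)\sum_kw_kh_{j-k}\qquad(j>N). \tag{9}$$

*Step 3: A rough bound.* Let $\bar h_n=\sup_{j>nN}h_j$. By (9) and $1-e^{-z}\le2z/(2+z)$,

$$\frac1{\bar h_{n+1}}\ge\frac1{(1+\varepsilon)\bar h_n}+\frac12.$$

Hence $1/\bar h_n\ge e^{-\varepsilon n}(1/\bar h_0+n/2)$. Put $\varphi_j=j+N^2/\lambda$. Using (8), we obtain

$$\varphi_jh_j\le CN\qquad(1\le j\le N^2). \tag{10}$$

*Step 4: The sharp constant.* Let $\Sigma=\sum_{N<j\le N^2}h_j$. The left side of (9) is at least $h_j+h_j^2/2$. Multiply (9) by $\varphi_j$ and sum over $N<j\le N^2$. Since $\sum_kw_k\varphi_{i+k}=\varphi_i+\mu$,

$$\sum_{N<j\le N^2}\varphi_j\Big(h_j+\frac{h_j^2}2\Big)\le(1+\varepsilon)\sum_{i\le N^2}(\varphi_i+\mu)h_i.$$

Cancel the terms $\varphi_jh_j$ with $j>N$. By (10), the terms with $i\le N$ and the terms containing $\varepsilon$ total at most $CN^2$. Thus

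$$\sum_{N<j\le N^2}\varphi_jh_j^2\le2\mu\Sigma+CN^2.$$

Since $\sum_{j\le N^2}1/\varphi_j\le\ln(1+\lambda)$, the Cauchy–Schwarz inequality gives $\Sigma^2\le(2\mu\Sigma+CN^2)\ln(1+\lambda)$. Therefore

$$\Sigma\le2\mu\ln(1+\lambda)+CN^2/\mu\le2\mu\ln\lambda+CN.$$

It remains to count the other positions. Those up to $N$ contribute at most $N$. Every point of $\mathcal G$ beyond $N^2$ lies on the path from a point of $\mathcal G\cap(N^2-N,N^2]$. By (10), the latter set has expected size at most $C$. The event $i\in\mathcal G$ is independent of the path from $i$, so these points contribute at most $C/(1-\rho)$. □

**Proof of Lemma 2:** Let $J=t-1-s\ge B$ and $\rho=\gamma/(1-u)$. Then $1-\rho\ge\kappa\delta$.

Given $\mathcal F_s$, the ratings at times $t-j$, for $1\le j\le J$, can be generated as follows. Mark each $j$ independently with probability $u$, and give marked positions the rating $m$. An unmarked position copies position $j+\xi_j$ if $\xi_j$ is finite. Otherwise it receives a fresh rating conditioned to differ from $m$.

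Take $\mathcal D$ as in Lemma 4. If $\mathcal G\subseteq[1,J]$ and no point of $\mathcal G$ is marked, then no position in $\mathcal D$ has rating $m$. By Jensen's inequality,

$$\mathbb P[X_{t-k}=0\ \text{for all }k\in\mathcal D\mid\mathcal F_s]\ge(1-u)^{\mathbb E|\mathcal G|}-N\rho^{J/N-1}. \tag{11}$$

The last term bounds the probability that some path passes $J$.

Since $a\le2$, we have $u\le2K/N$. Lemma 4 then gives $u\,\mathbb E|\mathcal G|\le a\ln\lambda+C$, and hence $u^2\mathbb E|\mathcal G|\le C$. As $-\ln(1-u)\le u+u^2/\kappa$, the first term in (11) is at least $c\lambda^{-a}\ge cN^{-2}$. The second term is at most $eN^{1-\kappa C_0}$, which is less than half of the first for large $C_0$.

For the first claim, take $\mathcal D=\{1,\dots,N\}$ and $\lambda=N$. For the second, include each $k$ in $\mathcal D$ independently with probability $1-e^{-\lambda w_k}$. The left side of (11) then equals $\mathbb E[e^{-\lambda q_t}\mid\mathcal F_s]$. □

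### 7.3 The Average and the Lower Bound

**Proof of Theorem 1:** Trace each rating back through the copies to a fresh rating, its *root*. Given the copying structure, the root values are independent with law $\boldsymbol\alpha$. This proves unbiasedness. It also shows that

$$\operatorname{Var}\Big(\sum_{t\le T}R_t\Big)=\frac{\operatorname{Var}(R_1)}{\alpha(1-\alpha)}\operatorname{Var}\Big(\sum_{t\le T}X_t\Big).$$

The ratio lies between two constants, so it suffices to study $U=\sum_{t\le T}(X_t-\alpha)$.

Let $\Delta=\sum_{t=N+1}^T(X_t-p_t)$. Summing (1) gives

$$|\Delta-\delta U|\le2N. \tag{12}$$

*Upper bound.* Azuma's inequality for $\Delta$, together with (12) and $T\ge N^2$, gives $|U|\le C\sqrt{T\ell}/\delta$ with probability at least $1-\eta/M$.

For a second bound, tracing back from time $t>s$ gives $|\mathbb E[X_t\mid\mathcal F_s]-\alpha|\le\gamma^{\lceil(t-s)/N\rceil}$. Reveal the ratings in blocks of length $\lceil N/\delta\rceil$. The Doob martingale of $U$ then has at most $2T\delta/N$ increments, each of size at most $4N/\delta$. Azuma's inequality gives $|U|\le C\sqrt{TN\ell/\delta}$ with probability at least $1-\eta/M$.

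Use the smaller bound and take a union bound over the levels. Integrating the tail gives the upper bound on the mean squared error.

*Lower bound.* Let $n=\lceil1/\delta\rceil$ and $t>nN$. Draw a second rating at time $t$, conditionally independent of $R_t$ given $\mathcal F_{t-1}$. Then $\mathbb E[p_t(1-p_t)]$ equals $\alpha(1-\alpha)$ times the probability that the two ratings have different roots.

Trace both back, always moving the one at the later time and breaking the initial tie arbitrarily. Each of the first $n$ moves stops at a root with probability $\delta$, and meets the other lineage with probability at most $\gamma w_1$. Stopping before meeting gives different roots. This has probability at least

$$\delta\sum_{i=0}^{n-1}\big(\gamma(1-w_1)\big)^i\ge\frac{(1-e^{-1})\delta}{\delta+w_1}\ge c\min\{1,N\delta\}.$$

Hence $\mathbb E\Delta^2\ge cT\min\{1,N\delta\}$. For $T\ge CT_0$, this exceeds $16N^2$. By (12),

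$$\mathbb EU^2\ge cT\min\{1,N\delta\}/\delta^2=cTV_{\rm avg}.\qquad\square$$

**Proof of Theorem 2:** We use the following form of the Bretagnolle–Huber inequality [11, Chapter 2]. For probability measures $P,P'$ and any event $E$,

$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$

If $\mathrm{KL}\le\ell/3$, the right side is at least $2\eta$. Under one of the two laws, every estimator then errs by at least half the distance between the two targets, with probability at least $\eta$.

(i) Let $\zeta\in(0,1/2]$. Replace $u_m$ by $(1-\zeta)u_m$, keep the other $u_l$, and set $\gamma'=\gamma+\zeta u_m$. With $\mathbf e_m$ the $m$-th unit vector,

$$\boldsymbol\alpha'-\boldsymbol\alpha=\frac{\zeta\alpha_m}{1-\zeta\alpha_m}(\boldsymbol\alpha-\mathbf e_m).$$

The opinions differ by at least $c\zeta$, and the qualities by at least $c\zeta|m-A(\boldsymbol\alpha)|$. We have $\min_l\alpha_l'\ge\kappa/2$, $1-\gamma'\ge\delta/2$, and $a'\le a$. In particular, $V'\le4V$.

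For $t\ge2$, the conditional laws differ by $p'_{t,l}-p_{t,l}=\zeta u_m(q_{t,l}-\mathbf 1\{l=m\})$. Moreover, $p'_{t,m}\ge p_{t,m}/2$, and $p'_{t,l}\ge\kappa q_{t,l}$ for $l\ne m$. The conditional divergence at time $t$ is therefore at most

$$\sum_l\frac{(p'_{t,l}-p_{t,l})^2}{p'_{t,l}}\le\zeta^2u_m^2\Big(\frac2{p_{t,m}}+\frac1\kappa\Big)\le\frac{C\zeta^2\delta^2}{p_{t,m}}.$$

The first rating contributes at most $C\zeta^2$. Each time $2\le t\le N$ contributes at most $C\zeta^2\delta$. The chain rule and (2) give

$$\mathrm{KL}\le C\zeta^2\Big(1+N\delta+\frac{T\Lambda_m}{V_m}\Big)\le\frac{C\zeta^2T\Lambda_m}{V_m},$$

where the last step uses $V_m\le2N/\delta$ and $T\ge T_0$. Choose $\zeta=c\epsilon_m$ with $c$ small. Since $\epsilon_m\le C$, we have $\zeta\le1/2$ and $\mathrm{KL}\le\ell/3$.

(ii) Keep $\gamma$ and set $\boldsymbol\alpha'=\boldsymbol\alpha+\zeta\kappa(\mathbf e_m-\mathbf e_l)$. Both targets move by at least $\zeta\kappa$. For $t\ge2$, the conditional divergence is at most $C\zeta^2\delta^2(1/p_{t,m}+1/p_{t,l})$. The same calculation gives

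$$\mathrm{KL}\le C\zeta^2T(\Lambda_m/V_m+\Lambda_l/V_l).$$

Take $\zeta=c\min\{\epsilon_m,\epsilon_l\}$. □

### 7.4 The Estimators

**Lemma 5.** *Let $\omega_t\ge0$ be $\mathcal F_{t-1}$-measurable. Suppose that for some number $\bar\omega>0$ and all $s\ge N$,*

$$cB\bar\omega\le\sum_{t=s+1}^{s+2B}\mathbb E[\omega_t\mid\mathcal F_s]\le CB\bar\omega.$$

*If $T\ge CT_0\ell$, then $\sum_{t=N+1}^T\omega_t\ge cT\bar\omega$ with probability at least $1-\eta/(4M)$.*

**Proof.** Let $Z=\sum_{t=s+1}^{s+2B}\omega_t$. We have $Z^2\le2\sum_t\omega_t\sum_{t'\ge t}\omega_{t'}$. Conditioning each inner sum on $\mathcal F_{t-1}$ gives

$$\mathbb E[Z^2\mid\mathcal F_s]\le CB\bar\omega\,\mathbb E[Z\mid\mathcal F_s].$$

The Paley–Zygmund inequality yields $\mathbb P[Z\ge cB\bar\omega\mid\mathcal F_s]\ge c$.

Split $(N,T]$ into blocks of length $2B$. The number of successful blocks stochastically dominates a binomial variable with at least $cT/B$ trials and success probability $c$. A Chernoff bound finishes the proof. □

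**Proof of Theorem 3:** We construct an event of probability at least $1-\eta$ on which three facts hold.

First, by Theorem 1, the empirical opinion has error at most $C\sqrt{V_{\rm avg}\ell/T}$, except with probability $\eta/4$.

Second, suppose $a\le1$. Lemmas 1 and 2 allow us to apply Lemma 5 with $\omega_t=I_{t,m}$ and $\bar\omega=N^{-a_m}$. Except with probability $\eta/4$, this gives

$$S\ge c_1TN^{-a}, \tag{13}$$

where we may take $c_1\le1/2$.

Third, consider the indicators $X_{t,m}$ at the successive times when $m$ is absent. There are almost surely infinitely many such times, and each is determined by earlier ratings. By (1), the indicators are independent Bernoulli variables with mean $u_m$.

Their running means form a reverse martingale. Doob's inequality and the Chernoff bound show that all running means from index $r_0$ onward have relative error at most $x\le1$, except with probability $2e^{-r_0u_mx^2/3}$. Apply this to each level with $r_0=T/N$ and with $r_0=c_1T/(\delta V)$. Since $T\ge CT_0\ell$, the following statements hold except with probability $\eta/2$:

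- If $S\ge T/N$, then $\delta/2\le\widetilde\delta\le2\delta$.
- If $S\ge c_1T/(\delta V)$, then $|\widetilde u_m/u_m-1|\le C\sqrt{V\ell/T}\le1/2$ for every $m$.

Suppose the algorithm outputs $\widetilde{\mathbf u}/\widetilde\delta$. Then $S\ge T/N$ and $S\ge T\widetilde\delta\ge T\delta/2$. We also have (13): this was shown for $a\le1$, and it follows from $S\ge T/N$ for $a>1$. Hence

$$S\ge c_1T\max\{N^{-a},\delta\}=c_1T/(\delta V).$$

The second statement applies, and normalizing changes the error by at most a constant factor.

Suppose instead that the algorithm outputs $\widehat{\boldsymbol\alpha}_T$. It suffices to show $V_{\rm avg}\le CV$, which is immediate if $a>1$. If $a\le1$, then either $S<T/N$ or $S<T\widetilde\delta\le2T\delta$. By (13), $\min\{N,1/\delta\}\le CN^a$, and again $V_{\rm avg}\le CV$. □

**Proof of Theorem 4:** Here $\delta\asymp1/N$ and every $a_m$ is at most 2. Direct integration gives

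$$\Gamma_m\triangleq\int_1^N\lambda^{-a_m}d\lambda\asymp\Lambda_mN^{\max\{1-a_m,0\}}\asymp\frac{\Lambda_m}{\delta^2V_m}.$$

Thus $\Gamma\triangleq\min_m\Gamma_m\asymp\Lambda/(\delta^2V)$, and $\Gamma\ge c\Lambda$.

We have $\omega_{t,m}\le C/p_{t,m}$ and

$$\omega_{t,m}=\int_0^\infty e^{-\lambda/N}e^{-\lambda q_{t,m}}\,d\lambda.$$

Lemmas 1 and 2 therefore verify the hypothesis of Lemma 5 with $\bar\omega=\Gamma_m$. Except with probability $\eta/4$, every $\Omega_m$ is at least $cT\Gamma$.

Let $\Delta_m=\sum_{N<t\le T}\omega_{t,m}(X_{t,m}-p_{t,m})$. Its increments have size at most $N$ and conditional variance at most $C\omega_{t,m}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\exp(\pm\theta\Delta_m-C\theta^2\Omega_m)\le1\qquad(0<\theta\le1/N).$$

Take $\theta=\sqrt{\ell/(T\Gamma)}$, which is at most $1/N$. By Markov's inequality, $|\Delta_m|\le C\theta\Omega_m+C\ell/\theta$ for all $m$, except with probability $\eta/4$. On both events, $|\Delta_m|/\Omega_m\le C\theta$.

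Suppose $\sum_mb_m\le1/2$, and define $\check\delta$ and $\check u_m$ as in Step 3 of the algorithm. By (1),

$$\check u_m-u_m=\Delta_m/\Omega_m+(\check\delta-\delta)b_m.$$

Summing over $m$ gives $|\check\delta-\delta|\le C\theta$, and then $|\check u_m-u_m|\le C\theta$. For $T\ge CT_0\ell$, the first bound is at most $\delta/2$. So $\sum_mv_m>0$, Step 3 is executed, and the opinion error is at most

$$C\theta/\delta\le C\sqrt{V\ell/(\Lambda T)}.$$

Suppose instead that $\sum_mb_m>1/2$. Since $b_m\le T/\Omega_m$, some $\Omega_m$ is less than $2MT$. This forces $\Gamma\le C$, and hence $\Lambda\le C$. Theorem 3, applied with failure probability $\eta/2$, gives the required bound. □

**Proof of Corollary 1:** At $\gamma_1$, every $a_m$ is at least 2, so $V_m\asymp N^2$ and $\Lambda_m\le2$. Apply Theorem 2(ii).

At $\gamma_2$, we have $N^a\le e$, so $V\asymp N\ln N$ and $V_{\rm avg}\asymp N^2\ln N$. Apply Theorems 1 and 3. At both strengths, $T_0\le CN^2(\ln N)^2$. □

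## 8 CONCLUSION

Under Assumptions 1 and 2 and after the burn-in, we have determined up to a constant the best achievable opinion error in a herding cascade with a known reading distribution. Away from $a=1$, that distribution need not be known. Below the transition, averaging can be polynomially suboptimal, and stronger persuasion can make estimation easier.

We have not shown that the factor $\Lambda$ can be gained near $a=1$ without knowing $\boldsymbol\beta$. The optimal burn-in and reading distributions outside Assumption 2 also remain open.
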